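# Minimal Message Spaces for Receding-Horizon Control of Strategic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much strategic agents must tell a coordinator that runs model predictive control (MPC) for them. Only the start of each plan is applied and the agents' costs never change, so one might hope to drop or reuse most of the messages. We show that this is impossible. We consider an unconstrained linear plant in which every agent is actuated, starts away from the origin, and has arbitrary private smooth strongly convex costs. We allow every mechanism whose equilibria all give the MPC inputs and admit a continuous selection. The least number of real message coordinates for $K$ plans is exactly $K\kappa$, where $\kappa$ is a sum of ranks of Toeplitz matrices and grows linearly with the horizon for coupled plants. The lower bound survives a sufficiently small error, and it is attained by a surrogate mechanism with a unique Nash equilibrium in each round. On a dense set of costs, the messages of every exact mechanism locally determine the coupling flows and prices of all the plans, including their discarded parts. For an infinite horizon, a coupled stabilizable plant with invertible state matrix, and almost every initial state, no finite-dimensional mechanism of this kind finds even the first input. We illustrate the results on a four-room building.

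## I. Introduction

A coordinator that controls a shared plant needs information about its users' costs. These costs are infinite-dimensional, and the users may misreport them. Hespanhol and Aswani [1] address both difficulties by letting the agents report finitely many parameters of a surrogate optimal control problem, following work on static allocation [2], [3]. They run their mechanism inside an MPC loop, where each agent sends a message of length proportional to the horizon at every step. Other mechanisms use reports of cost parameters in MPC [4], or of quantities and prices in static problems [5].

The loop in [1] looks wasteful in two ways. Its messages describe a whole plan, although only the first input is used. They are also renewed at every step, although they describe the same costs. We ask whether a better mechanism could avoid either expense.

The classical theory does not settle this. Minimal message spaces are known for exchange economies, with [8] and without [6], [7] incentives. Minimal mechanisms are essentially unique there [9], and verifying an efficient allocation reveals supporting prices [10], [11]. These results use the fact that the outcome is the entire allocation. For other outputs, mixed second derivatives give lower bounds [12]–[14], and there are bounds on the bits needed to solve one convex problem [15]. Known impossibility results rest on missing information about future periods [16] or on nonconvexity [17]. Neither feature is present here.

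### A. Contributions

Our first contribution is the exact message dimension of the closed loop, for unconstrained plants and mechanisms with a continuous selection of equilibria (Theorems 1 and 2). Each plan costs $\kappa$ numbers, and remembering earlier messages saves none of them. For a fixed coupled plant, $K$ steps of MPC with horizon $T$ therefore need order $KT$ numbers, while the optimal $K$-step trajectory needs order $K$. The mechanism that attains the bound adapts a known construction. The lower bound is the new part.

Our second contribution explains the bound (Theorem 3). On a dense set of costs, any exact mechanism of finite dimension, minimal or not, locally discloses the flows and prices of every plan. This gives a price revelation result of the kind in [10], [11] for a mechanism that outputs only a small part of the allocation. The same argument yields an impossibility theorem for the infinite horizon (Theorem 4).

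### B. Outline

Sect. II gives the model and Sect. III defines the mechanisms. Sect. IV proves the theorems, and Sect. V applies them to heating, ventilation, and air-conditioning (HVAC) control.

## II. System Model

The plant is
$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{1}$$
It is divided among $I\ge2$ agents. Agent $i$ has state $x^{(i)}\in\mathbb R^{n_i}$ and input $u^{(i)}\in\mathbb R^{m_i}$, and $B=\mathrm{diag}(B_1,\dots,B_I)$. The matrices, the drift $d_t$ and the initial state $x_0$ are public. We omit the polytopic constraints of [1] and return to them at the end of Sect. IV.

**Assumption 1.** $B_i\ne0$ and $x_0^{(i)}\neq0$ for every $i$.

### A. Agent Model

Agent $i$ evaluates a plan of length $T$ by
$$V_i=g_i(x^{(i)}_T)+\sum_{t=0}^{T-1}l_i(x^{(i)}_t,u^{(i)}_t),$$
with time counted from the start of the plan. The pair $\theta_i=(l_i,g_i)$ is private. It belongs to the set $\Theta_i$ of pairs of $C^\infty$, strongly convex functions with minimum value zero at the origin. We give $\Theta=\prod_i\Theta_i$ the topology of uniform convergence of each derivative on compact sets.

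### B. Principal Model

Fix $1\le N\le T$ and $K\ge1$. In round $s=0,\dots,K-1$, the coordinator, or *principal*, wants to minimize $\sum_iV_i$ subject to (1), starting from the state at time $sN$. As in [1], we call this problem OCP-T. Its solution is a plan $\mathbf u_s\in\mathbb R^{mT}$, of which the first $N$ inputs are applied. Standard MPC has $N=1$.

Write $U=(\mathbf u_0,\dots,\mathbf u_{K-1})$, and let the matrix $E$ select all the applied inputs from $U$. The principal's goal is to find
$$f(\theta)=EU(\theta)\in\mathbb R^{KNm}.$$
By strong convexity, $U$ is continuous in $\theta$.

### C. Flows and Prices

In one round, the stacked states $(x_1^{(i)},\dots,x_T^{(i)})$ equal $\sum_jG_{ij}\mathbf u^{(j)}$ plus the free response. Here $G_{ij}$ is block lower triangular, with $(t,t')$ block $(A^{t-t'})_{ij}B_j$.

Let $G_i^{\rm in}$ place the matrices $G_{ij}$, $j\ne i$, side by side. Let $G_i^{\rm out}$ stack the matrices $G_{ji}$, $j\neq i$, together with the matrix that selects the first $N$ inputs of $\mathbf u^{(i)}$. Define
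$$\kappa_i=\operatorname{rank}G_i^{\rm in}+\operatorname{rank}G_i^{\rm out},\qquad\kappa=\sum_i\kappa_i. \tag{2}$$

Agent $i$ has *outflow* $y_i=G_i^{\rm out}\mathbf u^{(i)}$ and *inflow* $c_i=G_i^{\rm in}\mathbf u^{(-i)}$. They range over subspaces $Y_i$ and $C_i$. The inflow is a linear function of the other agents' outflows. Hence $(y_i,c_i)=\Gamma_iy$ for a surjective linear map $\Gamma_i$ from $Y=\prod_jY_j$ to the $\kappa_i$-dimensional space $Y_i\times C_i$.

Let $W_i(y_i,c_i)$ be the least value of $V_i$ over inputs $\mathbf u^{(i)}$ with outflow $y_i$, when the inflow is $c_i$. This function is smooth and strongly convex, and it depends only on $\theta_i$ and the round's initial state. The outflow $y^*$ of the optimal plan minimizes $\sum_iW_i(\Gamma_iy)$, so it is the unique solution of
$$\sum_i\Gamma_i^\top\nabla W_i(\Gamma_iy)=0. \tag{3}$$
We call $r_i=\Gamma_iy^*$ the *flows* and $\pi_i=\nabla W_i(r_i)$ the *prices* of the round. Both are continuous in $\theta$; for the prices, this follows from the envelope theorem.

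## III. Mechanism Specification

### A. Definition of a Mechanism

We use the framework of [6], [7]. A *mechanism of dimension $D$* has three parts:

- a set $M\subseteq\mathbb R^D$ of message profiles, covering all agents and all rounds;
- sets $\mathcal A_i(\theta_i)\subseteq M$ of the profiles that agent $i$ accepts;
- an outcome function $o:M\to\mathbb R^{KNm}$.

The *equilibria* at $\theta$ are the elements of $\bigcap_i\mathcal A_i(\theta_i)$.

For a game such as that of [1], agent $i$ accepts a profile when its own message is a best response in each round. The definition also covers fixed points of learning rules and transcripts of interactive protocols. The rules of a round may depend on all earlier messages.

Let $O\subseteq\Theta$ be open. A mechanism is *$\varepsilon$-accurate on $O$* if $|o(v)-f(\theta)|\le\varepsilon$ for every $\theta\in O$ and every equilibrium $v$ at $\theta$. It is *exact* if this holds with $\varepsilon=0$. It is *threaded on $O$* if some continuous map $v:O\to M$ selects an equilibrium at each $\theta$. Such a condition is needed because one real number could otherwise encode an entire cost function.

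### B. Minimal-Communication Mechanism

In each round, agent $i$ reports a target $v_i\in Y_i\times C_i$. The principal solves the surrogate problem
$$y(v)=\arg\min_{y\in Y}\ \tfrac12\sum_i|\Gamma_iy-v_i|^2, \tag{4}$$
applies the inputs recorded in $y(v)$, and charges the fees
$$p_i(v)=\tfrac12\sum_{j\ne i}|\Gamma_jy(v)-v_j|^2.$$

As in [1], an agent evaluates each round by its planned cost plus its fee, here $W_i(\Gamma_iy(v))+p_i(v)$. The part of its plan that is neither applied nor felt by others is thus left to the agent. Unlike in [1], the agents know the whole plant.

This is the surrogate Vickrey–Clarke–Groves construction of [2], [3], with quadratic surrogates as in [18], written in the flow variables.

## IV. Equilibrium Characterization

We begin with the mechanism just defined.

**Theorem 1 (Implementability).** *For every $\theta\in\Theta$, each round of the mechanism of Sect. III-B has a unique Nash equilibrium. It is $v_i=r_i-\pi_i$, and it gives $y(v)=y^*$. The mechanism is therefore exact and threaded on $\Theta$, with dimension $K\kappa$.*

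*Proof.* The matrix $\Lambda=\sum_j\Gamma_j^\top\Gamma_j$ is positive definite on $Y$, and $y(v)=\Lambda^{-1}\sum_j\Gamma_j^\top v_j$. Agent $i$'s total cost is thus convex in $v_i$. Using $\sum_j\Gamma_j^\top(\Gamma_jy-v_j)=0$ at $y=y(v)$, its gradient is
$$\Gamma_i\Lambda^{-1}\Gamma_i^\top\big(\nabla W_i(\Gamma_iy)-\Gamma_iy+v_i\big).$$
The leading matrix is invertible because $\Gamma_i$ is surjective. So $v$ is a Nash equilibrium exactly when $\Gamma_iy-v_i=\nabla W_i(\Gamma_iy)$ for all $i$.

These equations turn the optimality condition of (4) into (3), which forces $y=y^*$ and $v_i=r_i-\pi_i$. Conversely, these messages give $y(v)=y^*$ by (3), and so satisfy the equations. ∎

We turn to arbitrary mechanisms. The idea of the lower bound is as follows. Suppose agent $j$ could move a point of agent $i$'s plan without changing the messages. The applied inputs would then depend on the gradient of $i$'s cost at every location that this point can reach. A finite message cannot account for too many such gradients.

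To make this precise, call $\alpha=(i,s,t)$ a *node*, for $0\le t\le T$. For $t<T$, let $z_\alpha$ be agent $i$'s state and input at stage $t$ of plan $s$, and let $\ell_\alpha=l_i$. For $t=T$, let $z_\alpha$ be its terminal state, and let $\ell_\alpha=g_i$. Two nodes *share a cost* if they belong to the same agent and are both terminal or both nonterminal.

Each $z_\alpha$ is affine in $U$. Let $\bar L_\alpha$ be its linear part, and let $L_\alpha$ be $\bar L_\alpha$ with all columns outside block $s$ set to zero. The plans are characterized by
$$\sum_\alpha L_\alpha^\top\nabla\ell_\alpha(z_\alpha)=0. \tag{5}$$
With $Q_\alpha=\nabla^2\ell_\alpha(z_\alpha)$, the Jacobian of (5) is $J=\sum_\alpha L_\alpha^\top Q_\alpha\bar L_\alpha$. It is block lower triangular, and its diagonal blocks are the positive definite Hessians $H_s$ of the $K$ problems.

By the implicit function theorem, the derivatives in the direction of a perturbation $h$ of the costs are
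$$\delta U=-J^{-1}\sum_\alpha L_\alpha^\top\nabla h_\alpha(z_\alpha), \tag{6}$$
$$\delta(\xi^\top f)=-\sum_\alpha w_\alpha^\top\nabla h_\alpha(z_\alpha),\qquad w_\alpha=L_\alpha J^{-\top}E^\top\xi. \tag{7}$$
Here $\xi$ is any fixed vector and $h_\alpha$ is the change in $\ell_\alpha$.

The costs do not vary with time, so we can perturb the nodes independently only if their points differ. Call $\theta$ *separated* if all $z_\alpha$ are nonzero and distinct nodes that share a cost have distinct points.

**Lemma 1.** *Under Assumption 1, separated profiles are dense in $\Theta$.*

*Proof.* We first find one separated profile. When the costs are quadratic forms, the solution of (5) is a rational function of their coefficients, defined wherever the $H_s$ are invertible. It suffices to meet each of the finitely many requirements at some such coefficients, definite or not. Generic positive definite forms then meet all of them.

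Fix an agent $j$. By Assumption 1 there are vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, supported on $j$'s coordinates, with $a^\top Bb=1$ and $a^\top x_0\neq0$. Put $e=u-\gamma ba^\top x$. Take total stage cost $\frac12|e|^2$ and total terminal cost $\frac\eta2(a^\top x)^2$, with $\eta\ge0$. These costs split over the agents, and each $H_s$ is positive definite.

At $\eta=0$ every plan follows the feedback $e=0$, whose closed-loop matrix is $A_\gamma=A+\gamma Bba^\top$. The value $\psi_t=a^\top x_t$ at absolute time $t$ is a polynomial in $\gamma$ of degree exactly $t$. For generic $\gamma$, agent $j$'s points are therefore nonzero, and they differ at different absolute times.

It remains to separate nonterminal nodes of $j$ that have the same absolute time $sN+t$. Optimality of plan $s$ gives
$$b^\top e_t=-\eta\,(a^\top x_T)\,a^\top A_\gamma^{T-1-t}Bb,$$
with time counted within that plan. The left side is a fixed linear function of $z_{(j,s,t)}$. Its derivative at $\eta=0$ is $-\psi_{sN+T}\,a^\top A_\gamma^{T-1-t}Bb$, which has degree exactly $sN+2T-1-t$ in $\gamma$. Distinct nodes with the same $sN+t$ give different degrees, so their points differ for some $(\gamma,\eta)$. Hence a separated quadratic profile $\theta^0\in\Theta$ exists.

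Next, polynomial profiles are dense in $\Theta$. Given a cost, approximate it and finitely many derivatives on the ball of radius $2\rho$ by a polynomial with zero value and gradient at the origin. Then add $(|z|^2/2\rho^2)^q$. For large $q$, this convex term is negligible on the ball of radius $\rho$, and its Hessian dominates that of the polynomial outside radius $2\rho$.

Finally, let $\theta^1\in\Theta$ be polynomial. Along $(1-\lambda)\theta^0+\lambda\theta^1$, the plans are real analytic in $\lambda\in[0,1]$. Each requirement holds at $\lambda=0$, so it fails for at most countably many $\lambda$. Thus $\theta^1$ is a limit of separated profiles. ∎

Call a separated profile *regular* if there is a $\xi$ with $w_\alpha\ne0$ for every $\alpha$. At such a profile, the applied inputs are sensitive to every node of every plan.

**Lemma 2.** *Under Assumption 1, regular profiles are dense in $\Theta$.*

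*Proof.* Start from a separated profile. Add to $\ell_\alpha$ a small quadratic form centered at $z_\alpha$, multiplied by a cutoff with small support. This leaves (5) and the plans unchanged, and moves $Q_\alpha$ freely in a neighborhood. Each $w_\alpha$ is a rational function of $\xi$ and these Hessians, so it suffices to show that none vanishes identically.

Fix $j$ and $s$. Choose $\xi$ so that $\rho=E^\top\xi$ selects one coordinate of agent $j$'s first input in plan $s$. Since $J$ is block triangular, $w_\beta=L_\beta H_s^{-1}\rho$ for every node $\beta$ of plan $s$, with all matrices restricted to block $s$. Let $S$ be the set of nodes of this plan whose $w_\beta$ is not identically zero. It contains $(j,s,0)$, because $\rho^\top H_s^{-1}\rho>0$.

Take nodes $\beta\notin S$ and $\beta'\in S$ of plan $s$. Differentiating $w_\beta\equiv0$ with respect to $Q_{\beta'}$, in a symmetric direction $\Delta$, gives
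$$L_\beta H_s^{-1}L_{\beta'}^\top\,\Delta\,w_{\beta'}=0.$$
Wherever $w_{\beta'}\ne0$, the vector $\Delta w_{\beta'}$ is arbitrary. By continuity, $L_\beta H_s^{-1}L_{\beta'}^\top=0$ everywhere. The rows of the matrices $L_\beta$ for nodes in $S$, and those for nodes outside $S$, therefore span $H_s^{-1}$-orthogonal subspaces. These subspaces meet only at zero.

Choose $a$ with $a^\top B_j\ne0$. As linear forms in $\mathbf u_s$, the dynamics give
$$a^\top x^{(j)}_{t+1}-a^\top\big(A_{jj}x_t^{(j)}+B_ju_t^{(j)}\big)-\sum_{i\ne j}a^\top A_{ji}x_t^{(i)}=0.$$
Each term comes from one node. So the terms from $S$ sum to zero, and so do the remaining terms.

Suppose exactly one of $(j,s,t)$ and $(j,s,t+1)$ lies in $S$. Then the sum containing the term of $(j,s,t)$ depends on $u_t^{(j)}$ through the nonzero coefficient $-a^\top B_j$, since states at time $t$ do not depend on $u_t$. This is a contradiction. By induction, $S$ contains $(j,s,t)$ for all $t$. ∎

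Let $z_{-j}$ collect the points of all agents other than $j$.

**Lemma 3.** *At a separated profile, consider a space of perturbations of $\theta_j$ whose gradients at $j$'s nodes can be prescribed freely. The derivative of $(z_{-j},f)$ on this space has rank $K\kappa_j$.*

*Proof.* Let $L_j$ stack the $L_\alpha$ of agent $j$. Let $\bar L_{-j}$ stack $E$ and the $\bar L_\alpha$ of the other agents. By (6), the range of the derivative is $\bar L_{-j}X$, where $X=J^{-1}\operatorname{range}L_j^\top$. Moreover,
$$\dim X=\operatorname{rank}L_j=K\big(m_jT+\operatorname{rank}G_j^{\rm in}\big).$$

If $\bar L_{-j}U=0$, only $j$'s nodes contribute to $JU$, so $U\in X$. The rank is therefore $\dim X-\dim\ker\bar L_{-j}$.

An element of this kernel has no applied inputs, so it changes no round's initial state. The kernel thus consists of the $U$ with $\mathbf u_s^{(-j)}=0$ and $G_j^{\rm out}\mathbf u^{(j)}_s=0$ for all $s$. Its dimension is $K(m_jT-\operatorname{rank}G_j^{\rm out})$. Subtracting gives $K\kappa_j$. ∎

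Now fix a regular profile $\theta^*$, its vector $\xi$, and an integer $k\geq1$. Around each $z_\alpha(\theta^*)$, choose a closed ball that avoids the origin, with disjoint balls for nodes that share a cost. Choose a smooth cutoff $\chi_\alpha$ supported in this ball and equal to one on a smaller open ball $\mathcal B_\alpha$ with the same center.

Let $O^*=\prod_iO_i^*$ be an open neighborhood of $\theta^*$ on which $z_\alpha\in\mathcal B_\alpha$ and $w_\alpha\ne0$ for all $\alpha$. Let $P=\prod_iP_i$ be the finite-dimensional space of perturbations that add $\chi_\alpha q_\alpha$ to $\ell_\alpha$ for each $\alpha$, where $q_\alpha$ is a polynomial of degree less than $2k$.

Consider a product set $R=\prod_iR_i\subseteq O^*$ on which $f$ is constant. Call $\theta\in R$ *rigid* if, for each $j$ and each node $\alpha$ of another agent, $z_\alpha(\theta_j',\theta_{-j})$ takes fewer than $k$ values as $\theta'_j$ ranges over $R_j$.

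**Lemma 4.** *Let $\theta\in R$ and $R_\theta=\{h\in P:\theta+h\in R\}$.*

*(a) If $\theta$ is not rigid, then near zero $R_\theta$ lies in a smooth submanifold of codimension $k$.*

*(b) If $\theta$ is rigid, then near zero $R_\theta$ lies in a smooth submanifold of codimension $K\kappa$. Moreover, all profiles in $R$ near $\theta$ have the same flows and prices as $\theta$ in every round.*

*Proof.* (a) There are an agent $j$, a node $\alpha$ of another agent, and costs $\theta_j^1,\dots,\theta_j^k\in R_j$ for which the points $\zeta_\nu=z_\alpha(\theta_j^\nu,\theta_{-j})$ are distinct. Since $R$ is a product, the $k$ functions
$$\varphi_\nu(h)=\xi^\top f(\theta_j^\nu,\theta_{-j}+h_{-j})$$
are constant on $R_\theta$.

By (7), the derivative of $\varphi_\nu$ at zero in the direction $\chi_\alpha q$ is $-\omega_\nu^\top\nabla q(\zeta_\nu)$, where $\omega_\nu=w_\alpha(\theta_j^\nu,\theta_{-j})\ne0$. The polynomial
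$$q(z)=\omega_\nu^\top(z-\zeta_\nu)\prod_{\nu'\ne\nu}|z-\zeta_{\nu'}|^2$$
has degree $2k-1$. It gives a nonzero derivative for $\varphi_\nu$ and a zero derivative for every other $\varphi_{\nu'}$. The $k$ differentials are therefore independent.

(b) The map $\theta_j'\mapsto z_{-j}(\theta_j',\theta_{-j})$ is continuous and takes finitely many values on $R_j$. Hence $(z_{-j},f)(\theta_j',\theta_{-j})$ is constant for $\theta_j'\in R_j$ near $\theta_j$. By Lemma 3, this imposes $K\kappa_j$ independent equations on $h_j$. Different agents' equations involve different variables, so there are $K\kappa$ independent equations in total.

Replacing $\theta_j$ by such a $\theta_j'$ changes neither the rounds' initial states nor the other agents' planned states and inputs. It therefore preserves $G_{ij}\mathbf u^{(j)}$ for $i\ne j$. It also preserves $j$'s applied inputs, and so all the flows. The prices $\pi_i$ with $i\ne j$ are then unchanged. So is $\pi_j$, by (3) and the injectivity of $\Gamma_j^\top$.

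Thus in every round, the function $W_j$ formed from $\theta_j'$ has gradient $\pi_j$ at $r_j$. If we replace all agents' costs at once, (3) still holds at the same $y^*$, by induction on the round. The flows and prices are unchanged. ∎

Our last tool is Gromov's waist inequality [19], [20]. It states that every continuous map $\mathbb R^{D'}\to\mathbb R^D$, with $D\le D'$, has a fiber whose $\delta$-neighborhood has standard Gaussian measure at least that of the centered $\delta$-ball in $\mathbb R^D$, for all $\delta>0$.

The coordinatewise Gaussian distribution function is 1-Lipschitz and carries Gaussian measure to the uniform measure on the unit cube. Hence every continuous map from a closed cube $\mathcal C\subset\mathbb R^{D'}$ to $\mathbb R^D$ has a fiber $F$ with
$$\operatorname{vol}(F^{\delta})\ge c\,\delta^D\qquad(0<\delta\le1). \tag{8}$$
Here $F^\delta$ is the $\delta$-neighborhood of $F$, and $c>0$ depends only on $\mathcal C$ and $D$. By contrast, a compact set that lies locally in submanifolds of codimension $k$ has a $\delta$-neighborhood of volume $O(\delta^k)$.

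We can now prove the main theorem.

**Theorem 2 (Minimality).** *Let Assumption 1 hold, and let $O\subseteq\Theta$ be nonempty and open. There is an $\varepsilon>0$ such that every mechanism that is threaded and $\varepsilon$-accurate on $O$ has dimension at least $K\kappa$.*

*Proof.* Put $k=K\kappa$. By Lemma 2, choose a regular $\theta^*\in O$. Choose $P$ and $O^*\subseteq O$ as above, and note that $\dim P\ge k$. Take a closed cube $\mathcal C\subset(\theta^*+P)\cap O^*$ of full dimension that is a product over the agents.

If the claim fails, there are threaded mechanisms with accuracies $\varepsilon_\nu\to0$ and, after padding, dimension $k-1$. The equilibrium selection of mechanism $\nu$ has a fiber $F_\nu\subseteq\mathcal C$ that satisfies (8) with $D=k-1$.

Let $R^\nu$ be the product of the projections of $F_\nu$ onto the agents' factors. Each agent accepts the common message of $F_\nu$ throughout its own projection. That message is thus an equilibrium on all of $R^\nu$, so $f$ varies by at most $2\varepsilon_\nu$ there.

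A subsequence of the compact sets $R^\nu$ converges in Hausdorff distance to a compact product set $R\subseteq\mathcal C$. By uniform continuity, $f$ is constant on $R$. For each $\delta\in(0,1]$, the $2\delta$-neighborhood of $R$ contains $F_\nu^\delta$ for some $\nu$, so its volume is at least $c\,\delta^{k-1}$. But both cases of Lemma 4 place $R$ locally in submanifolds of codimension $k$, so this volume is $O(\delta^k)$. This is a contradiction. ∎

Theorems 1 and 2 show that the minimal dimension is exactly $K\kappa$. The next theorem shows that a larger mechanism cannot work by sending different information.

**Theorem 3 (Disclosure).** *Let Assumption 1 hold. Let a mechanism of any finite dimension be exact and threaded on an open set $O$, with selection $v(\cdot)$. Then every $\theta$ in a dense subset of $O$ has a neighborhood in which all profiles that have $v(\theta)$ as an equilibrium have the same flows and prices, in all $K$ rounds.*

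*Proof.* Let $D$ be the dimension and put $k=D+1$. Inside any nonempty open subset of $O$, choose $\theta^*$, $O^*$ and $\mathcal C$ as before. Take a fiber $F\subseteq\mathcal C$ of the selection that satisfies (8). Let $R$ be the set of all profiles in $O^*$ at which the message of $F$ is an equilibrium. This is a product set containing $F$, and $f$ is constant on it.

If no point of $F$ were rigid, Lemma 4(a) would give $\operatorname{vol}(F^\delta)=O(\delta^{D+1})$, contradicting (8). So some $\theta\in F$ is rigid, and Lemma 4(b) applies to it. ∎

In particular, at these profiles the message locally determines the equilibrium $r_i-\pi_i$ of Theorem 1.

Call the plant *coupled* if $(A^t)_{ij}B_j\neq0$ for some $i\ne j$ and some $t$. The least such $t$ is below $n$, so $\operatorname{rank}G_{ij}\ge T-n+1$. For a coupled plant, (2) then gives
$$2(T-n+1)\le\kappa\le(n+m)T. \tag{9}$$
Thus $K$ steps of standard MPC need at least $2K(T-n+1)$ numbers. A single optimal plan for those $K$ steps needs at most $(n+m)K$.

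The bound (9) suggests that an infinite horizon is out of reach. This needs its own proof, because the tolerance in Theorem 2 depends on $T$. Let $T=\infty$ and $d_t=0$, drop the terminal costs, and let $f(\theta)$ be the first input of the optimal plan.

**Theorem 4 (Infinite horizon).** *Suppose the plant is coupled, $(A,B)$ is stabilizable, $A$ is invertible, and every $B_i\ne0$. For almost every $x_0$ the following holds. For every $D$ and every nonempty open $O\subseteq\Theta$, there is an $\varepsilon>0$ such that no mechanism of dimension $D$ is threaded and $\varepsilon$-accurate on $O$.*

*Proof.* Let $\mathcal Z$ be the Hilbert space of square-summable state and input trajectories that start at zero. By stabilizability, every finite input sequence extends to an element of $\mathcal Z$. The trajectories of finite cost from $x_0$ form a translate of $\mathcal Z$.

Since $\nabla l_i(0)=0$ and $\ell^2\subset\ell^\infty$, the objective is smooth on this translate, with a bounded coercive Hessian $H$. Strong convexity makes the optimal trajectory continuous in $\theta$ in the $\ell^2$ norm. The implicit function theorem gives (6) and (7), with $J=H$ and with $L_\alpha$ the evaluation map at node $\alpha$. It also gives analyticity along segments of polynomial costs.

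*Separation.* For the costs $|z|^2$, the optimal states are $A_c^tx_0$, where $A_c=(\mathrm{Id}+BB^\top X)^{-1}A$ and $X$ is the stabilizing Riccati solution. The matrix $A_c$ is stable and invertible. Hence $A_c^t$ and $A_c^t-A_c^{t'}$ are invertible for $t\ne t'$. This profile is therefore separated for $x_0$ outside a countable union of proper subspaces.

For such $x_0$, the last two paragraphs of the proof of Lemma 1 show that separated profiles are dense. Fix one in $O$. Its points tend to zero, so each is isolated from the other points of the same agent.

*Rank.* Take $i\ne j$ with $G_{ij}\ne0$, and put $k=D+1$. We claim that for some finite set $\mathcal N$ of nodes, the block matrix
$$\big(L_\alpha H^{-1}L_\beta^\top\big),\qquad\alpha,\beta\in\mathcal N,\ \ \beta\text{ a node of }j,\ \ \alpha\text{ not}, \tag{10}$$
has rank at least $k$.

Let $\mathcal Z_j\subseteq\mathcal Z$ consist of the trajectories that vanish on agent $j$, and $\mathcal Z_{-j}$ of those that vanish on all other agents. The ranges of $H^{-1}L_\beta^\top$, over $j$'s nodes, span a dense subspace of the $H$-orthogonal complement of $\mathcal Z_j$. If the claim failed, restriction to the other agents would have finite rank on that complement. Then $\mathcal Z_j+\mathcal Z_{-j}$ would have finite codimension in $\mathcal Z$.

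However, the linear map that sends a trajectory to the sequence $G_{ij}\mathbf u^{(j)}$ vanishes on both subspaces. It is nonzero and commutes with delay, so it has infinite rank. This proves the claim.

*Conclusion.* Apply the proof of Lemma 2 to changes of finitely many $Q_\alpha$, on which each $w_\beta$ depends analytically. It yields a nearby profile and a $\xi$ with $w_\alpha\neq0$ for all $\alpha\in\mathcal N$. The matrix (10) still has rank at least $k$.

Define $P$ and rigidity using only the nodes in $\mathcal N$. Choose the balls and $O^*\subseteq O$ so that, throughout $O^*$, each ball contains no other point of the same agent and (10) has rank at least $k$. Lemma 4(a) holds unchanged. At a rigid point, the first paragraph of the proof of Lemma 4(b) gives $k$ independent equations, by (6) and (10). The proof of Theorem 2 now applies with this $k$. ∎

We close this section with four remarks on scope.

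First, suppose polytopic constraints are imposed as in [1], and all plans of some profile lie in their interior. The same is then true nearby, so Theorems 2 and 3 hold on that neighborhood. We make no claim about active constraints.

Second, we require all equilibria to be accurate, whereas [1] asks only for one efficient equilibrium. Apart from this, the lower bounds do not use incentives, and they apply equally to honest agents.

Third, the tolerance $\varepsilon$ is common to all mechanisms, but it is not explicit and depends on the plant, $O$, $T$, $N$ and $K$. Cheaper approximations at a prescribed tolerance are not excluded.

Fourth, the principal must not know the form of the costs. If they belong to a known finite-dimensional family, honest agents can send the parameters once.

## V. HVAC Control Case Study

The building in [1] has four rooms arranged in a cycle. Each room has one temperature and one input, and $B$ is a nonzero multiple of the identity. We measure temperatures from fixed set points and put the known outside temperature into $d_t$. Assumption 1 holds if no room starts at its set point.

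An input first affects a neighbor two steps later. So for $i\ne j$, the first row and last column of $G_{ij}$ vanish. For neighbors, its first subdiagonal is nonzero. It follows that $\operatorname{rank}G_i^{\rm in}=T-1$, while $\operatorname{rank}G_i^{\rm out}$ is $T-1$ for $N<T$ and $T$ for $N=T$.

Standard MPC with $T\ge2$ therefore needs exactly $8(T-1)$ numbers per step for the building. The message format of [1] has $8T+6$ coordinates per room and step. The totals for fifteen steps are as follows.

| Controller and mechanism | Numbers sent |
|---|---|
| MPC, $T=5$, message format of [1] | 2760 |
| MPC, $T=5$, minimum possible | 480 |
| One optimal 15-step plan, minimum possible | 116 |

The message format can be shortened considerably. Even so, the best mechanism for the receding-horizon controller sends over four times as much as one that optimizes the whole period at once.

A second building shows why the lower bound must treat all agents together. Let $I$ rooms exchange heat through a common air supply, so that $A=a_0\mathrm{Id}+a_1\mathbf 1\mathbf 1^\top$ with $a_1\neq0$, and $B=\mathrm{Id}$. For $N=1<T$, (2) gives $\kappa=2I(T-1)$.

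If we merge the rooms into any two coalitions, the coupling in each direction still has rank $T-1$. By Theorem 1, the two coalitions need at most $4(T-1)+I$ numbers per step. Hence no two-party argument, including the mixed-Hessian bound of [12], can recover the product $IT$ in the true answer.

## VI. Conclusion

We determined the minimal message dimension of unconstrained receding-horizon control with private smooth strongly convex costs, among threaded mechanisms. A mechanism that delivers only the applied inputs still pays for the flows and prices of each whole plan, and it pays again at every replanning. A quadratic surrogate mechanism meets this bound in Nash equilibrium. It remains open to find the exact dimension under active constraints, and to determine how the tolerance in Theorem 2 decays with the horizon.
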